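\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tow}{tow}

\title{Kullback--Leibler rankings of quantum distributions, and the uncomputability of their quantum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonnici's upper bound on the Kullback--Leibler (KL) divergence, and his normalized divergence, apply to distributions whose probabilities are positive multiples of a common quantum $1/M$. This work asks how large $M$ must be for $k$ such distributions to rank one another in a prescribed, achievable way. For every fixed number $n\ge3$ of cells, the worst-case value of $M$ outgrows every computable function of $k$, and it is undecidable whether a ranking is achievable. The reason is that comparisons of divergences define every recursively enumerable relation that is invariant under permutations of the cells. Without ties, $M$ may still have to be a tower of exponentials of height proportional to $k$, even for two cells. For $n\ge3$, a computable bound without ties exists if and only if the theory of the real exponential field is decidable. In comparison, tie-free rankings need only an exponential $M$ for the generalized Jaccard distance and a doubly exponential $M$ for the Hellinger distance.
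\end{abstract}

\section{Introduction}

The Kullback--Leibler divergence \cite{kl}, or entropic divergence, is often used through comparisons alone: among several candidate distributions, one asks which is closest to a given one. Its values are unbounded in general. Bonnici \cite{bonnici} obtained a bounded version by restricting it to \emph{quantum distributions}, whose $n$ probabilities are positive multiples of $1/M$. He found the distribution $U$ in this class that maximizes $KL(P\|U)$, proposed the normalized divergence $KN(P\|Q)=KL(P\|Q)/KL(P\|U)$, and compared its rankings with those of other measures. The restriction is justified there by the fact that quantum distributions approximate all distributions and can be rescaled to a common quantum. The size of $M$ that this requires is not estimated.

For the approximation of one distribution the cost is small and well understood. Optimal roundings are studied in \cite{bg}, and the worst-case divergence from the best rounding is $\log\frac{M}{M-n+1}$ \cite{szewczyk}. Preserving comparisons is a different problem, and its closest precedents are geometric. Doubly exponential grids are necessary and sufficient for order types in general position \cite{gps} and for disk and segment graphs \cite{mm}. They are also necessary for rankings by Euclidean distance \cite{peters}. These results rest on von Staudt's encoding of arithmetic, as does the universality theorem of Mn\"ev \cite{mnev,shor}; see \cite{compendium} for a survey. When exact incidences are prescribed, the existence of a rational configuration is equivalent to Hilbert's tenth problem over $\mathbb Q$ \cite{sturmfels}. In information theory, undecidability is known for conditional information inequalities \cite{li,ky}, where the alphabets are of unbounded size.

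This study shows that, for KL and KN, the approximation argument has no effective version at the level of rankings. With only three cells, no computable function of the number of distributions bounds the required $M$ (Theorem \ref{thm:main}). The result is unconditional. It does not pass through Hilbert's tenth problem over $\mathbb Q$, because the logarithm itself singles out the integers. The main new step is a rigidity property: finitely many ties force a projective map to be a permutation of the cells. For rankings without ties, a tower replaces the doubly exponential bounds of the geometric problems (Theorems \ref{thm:two} and \ref{thm:strict}). For $n\ge3$, the existence of any computable bound for them is equivalent to a positive answer to Tarski's exponential function problem.

\section{Rankings of quantum distributions}

The number $n\ge2$ of cells is fixed, and constants may depend on it. Let $\Delta$ be the set of probability vectors in $\mathbb R^n$ with positive entries. Its rational points are the quantum distributions. A tuple has quantum $1/M$ if all its probabilities are multiples of $1/M$. Logarithms are natural and act entrywise, and $|\cdot|$ is the maximum norm. Put
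\begin{equation}
D(P;Q,R)=KL(P\|R)-KL(P\|Q)=\langle P,\log Q-\log R\rangle .
\end{equation}
We say that $P$ \emph{prefers} $Q$ to $R$ if $D(P;Q,R)>0$. The triple $(P,Q,R)$ is a \emph{tie} if $D(P;Q,R)=0$ and $Q\ne R$.

\begin{definition}[Ranking]
The ranking of $(A^1,\dots,A^k)\in\Delta^k$ is the array of signs of $D(A^a;A^b,A^c)$. It is \emph{tie-free} if these signs are non-zero whenever $b\ne c$. It is \emph{achievable} if it is the ranking of a tuple of quantum distributions. Its \emph{cost} is then the least $M$ for which some tuple with quantum $1/M$ has this ranking. The largest cost of an achievable ranking of $k$ distributions is $\mu_n(k)$. The largest cost of a tie-free one is $\mu_n^*(k)$.
\end{definition}

Both numbers are finite, since there are finitely many arrays of signs. Both are non-decreasing in $k$, since a generic rational point can be appended to a tuple. At rational points, the sign of $D$ is computable by comparing two products of integer powers. We write $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$.

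\begin{remark}
For $M>n$, the function $KN(P\|\cdot)$ is a positive multiple of $KL(P\|\cdot)$. Hence all the results hold for KN, and for any other normalization that is strictly increasing in KL when $P$ is fixed. The lower bounds also apply when the order of all $k^2$ divergences is prescribed, since that order determines the ranking.
\end{remark}

The points indifferent between $Q$ and $R$ lie on a hyperplane, as for every Bregman divergence \cite{bnn}. We need the following rational converse.

\begin{proposition}\label{prop:bisector}
If $a\in\mathbb Z^n$ has entries of both signs, there are rational $Q,R\in\Delta$ such that $\log Q-\log R$ is a positive multiple of $a$. Moreover, the rational ties are dense in the set of all ties.
\end{proposition}
\begin{proof}
Let $r>1$ be rational. The hyperplane $\sum_iX_i(r^{a_i}-1)=0$ has rational coefficients of both signs, so it contains a rational $R\in\Delta$. Then $Q_i=r^{a_i}R_i$ defines a rational point of $\Delta$ with $\log Q-\log R=a\log r$.

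Now let $(P,Q,R)$ be any tie and put $w=\log Q-\log R$. Take $r=1+1/m$ and $a_i=\lfloor mw_i\rfloor$, so that $a\log r\to w$ as $m\to\infty$. The rational hyperplanes $\langle X,a/m\rangle=0$ and $\sum_iX_i(r^{a_i}-1)=0$ converge to hyperplanes through $P$ and $R$, respectively, both transversal to $\sum_iX_i=1$. They therefore contain rational points of $\Delta$ converging to $P$ and $R$. The first construction completes these points to rational ties converging to $(P,Q,R)$.
\end{proof}

\section{Lower bound for two cells}

The special case $n=2$ already shows why the cost is large. A distribution with a small probability $p$ prefers the uniform distribution to one with probability $q<p$ only if $q$ is exponentially small in $1/p$. Repeating this step produces a tower. The difficulty is that a ranking might also be achieved by points very close together, where the divergence is almost a squared Euclidean distance. A configuration of eight points rules this out.

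\begin{theorem}\label{thm:two}
For large $k$, one has $\mu_2^*(k)\ge\tow(\lfloor k/2\rfloor-O(1))$.
\end{theorem}
\begin{proof}
Identify a distribution with its first entry $p$. Let $z(p)=\log\frac p{1-p}$ and $\sigma=z^{-1}$. For $q<r$, direct calculation shows that $p$ prefers $r$ to $q$ exactly when $p>m(q,r)$, where
\begin{equation}
m(q,r)=\frac{\log\frac{1-q}{1-r}}{z(r)-z(q)}
=\frac1{z(r)-z(q)}\int_{z(q)}^{z(r)}\sigma(t)\,dt .
\end{equation}
This mean is increasing in both arguments. For $2q\le r\le1/2$ it satisfies $m(q,r)\asymp r/\log(r/q)$.

Consider points $a<u<b<w<v_2<v<v_1<d$ subject to
\begin{equation}\label{eq:eight}
\begin{gathered}
b>m(a,d),\quad u<m(a,b),\quad v<m(b,d),\quad w<m(u,v),\\
v_1>m(b,d),\quad v_2>m(b,v_1),\quad w>m(b,v_2).
\end{gathered}
\end{equation}
Such points exist. Take $d=1/2$ and $a=e^{-N}$ with $N$ large. Let $b,v_1,v_2,w$ be twice their lower bounds and $u,v$ half their upper bounds. Then
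\[
b\asymp N^{-1},\quad u\asymp N^{-2},\quad v,v_1\asymp(\log N)^{-1},\quad
v_2\asymp(\log N)^{-2},\quad w\asymp(\log N)^{-3}.
\]
The remaining condition holds because $m(u,v)\asymp(\log N)^{-2}$.

There is $\eta>0$ such that every solution has $z(d)-z(a)\ge\eta$. Otherwise, take solutions with $z(d)-z(a)\to0$ and rescale $[a,d]$ affinely to $[0,1]$. Since $|(\log\sigma')'|\le1$, the rescaled $m$ tends uniformly to the arithmetic mean. A limit point then satisfies $b\ge1/2$ and $(7b+1)/8\le w\le(2b+1)/4$. The last two inequalities give $b\le1/3$, a contradiction.

Add points $a=x_0>x_1>\dots>x_J$ and $d=y_0<y_1<\dots<y_J$ with
\begin{equation}\label{eq:chains}
m(x_{j+1},d)<x_j,\qquad m(a,y_{j+1})>y_j .
\end{equation}
This is possible because $m(x,d)\to0$ as $x\to0$ and $m(a,y)\to1$ as $y\to1$. A small perturbation makes the $2J+8$ points rational and their ranking tie-free.

Take any tuple with this ranking and quantum $1/M$. The function $KL(p\|\cdot)$ is strictly convex, with its minimum at $p$. Thus $x_J$, which $y_J$ ranks last, is an extreme point of the tuple, and it ranks the other points in their order on the line. After exchanging the cells if necessary, the points have their original order. So \eqref{eq:eight} and \eqref{eq:chains} hold, and $z(d)-z(a)\ge\eta$.

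From here on only this last inequality and \eqref{eq:chains} are used. They are symmetric under reflection, so we may assume $z(a)+z(d)\le0$. Put $z_0=\min(z(d),0)$ and $s_j=z_0-z(x_j)$. Then $s_0\ge\eta/2$, and
\[
\sigma(z_0-s_j)>\frac1{s_{j+1}}\int_{z_0-s_{j+1}}^{z_0}\sigma(t)\,dt .
\]
Convexity of $\sigma$ on $t\le0$ gives $s_{j+1}>2s_j$, so $s_j\ge5$ after $O(1)$ steps. From then on, the bounds $e^t/2\le\sigma(t)\le e^t$ give $s_{j+1}>e^{s_j}/4\ge2^{s_j}$. Finally, $\log M\ge-z(x_J)\ge s_J\ge\tow(J-O(1))$.
\end{proof}

\section{A notion of definable relation}

In this section and the next three, $n\ge3$. Rankings with and without ties are treated together.

\begin{definition}[Definable relation]
A \emph{system} is a formula built with ``and'' and ``or'' from conditions $D(P;Q,R)>0$ and $D(P;Q,R)=0$ on variables $P,Q,R,\dots$. In the \emph{exact setting}, the variables range over the rational points of $\Delta$. In the \emph{strict setting}, they range over all of $\Delta$, and conditions $D=0$ are not allowed. A relation is \emph{definable} if it is the set of tuples that extend to a solution of some system.
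\end{definition}

In the exact setting, $K$ denotes $\mathbb Q$ and $\prec$ denotes $\le$. In the strict setting, $K$ denotes $\mathbb R$ and $\prec$ denotes $<$. Definable relations are closed under ``and'', ``or'' and existential quantification. The condition $D<0$ is obtained by exchanging $Q$ and $R$.

\begin{remark}
Whether a tuple solves a system depends only on its ranking. A solvable strict system has a rational tie-free solution. Indeed, its solution set is open, and each $D(A^a;A^b,A^c)$ with $b\ne c$ is a non-zero analytic function.
\end{remark}

\subsection{Orientation}

\begin{proposition}\label{prop:orientation}
For $n$-tuples $\mathbf A,\mathbf B$ of distributions, the relations $0<\det\mathbf A\det\mathbf B$ and $0\prec\det\mathbf A\det\mathbf B$ are definable in both settings.
\end{proposition}
\begin{proof}
Given points $A^0,\dots,A^n$, call $\epsilon\in\{\pm1\}^{n+1}$ \emph{separable} if some vector $a$ has $\epsilon_j\langle A^j,a\rangle>0$ for all $j$. Constant sign vectors are always separable. For the others, $a$ has entries of both signs and can be taken integral. By Proposition \ref{prop:bisector}, separability then means that some $Q,R$ satisfy $\epsilon_jD(A^j;Q,R)>0$ for all $j$. It is thus definable.

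By Gordan's theorem of the alternative, $\epsilon$ is not separable exactly when there is a non-zero dependency $\sum_j\lambda_jA^j=0$ with all $\epsilon_j\lambda_j\ge0$. A dependency always exists, and one with a zero coefficient excludes at least four sign vectors. Hence all sign vectors other than $\pm\epsilon$ are separable exactly when every $n$ of the points are independent and their dependency has signs $\pm\epsilon$. By Cramer's rule, $\epsilon$ then determines the relative signs of all determinants of $n$ of these points.

If $\det\mathbf A\det\mathbf B\ne0$, pass from $\mathbf A$ to a generic rational tuple, and then to $\mathbf B$, replacing one point at a time. Each step involves $n+1$ points of which every $n$ are independent. A disjunction over the possible sign vectors of the $2n$ steps defines $\det\mathbf A\det\mathbf B>0$.

In the exact setting, $\det\mathbf A=0$ means that a non-zero integer vector is orthogonal to all points of $\mathbf A$. Such a vector has entries of both signs. The condition is therefore equivalent to the existence of $Q,R$ with $D(Q;Q,R)>0$ and $D(A;Q,R)=0$ for every $A$ in $\mathbf A$.
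\end{proof}

\subsection{Arithmetic}

\begin{definition}[Frame]
A frame consists of independent distributions $V^0,\dots,V^{n-1}$ and a distribution $E=\sum_ic_iV^i$ with all $c_i>0$. A distribution $A$ is \emph{inner} if it is proportional to $c_0V^0+\sum_{i\ge1}x_ic_iV^i$ with all $x_i>0$. The values $x_i=x_i(A)$ are its \emph{coordinates}.
\end{definition}

Being a frame and being inner are definable, by Cramer's rule. The coordinates of an inner point are arbitrary positive elements of $K$, and those of $E$ equal $1$. The next statement is a variant of the constructions of von Staudt, Mn\"ev and Shor \cite{mnev,shor}. A proof is included because all auxiliary points must stay in $\Delta$.

\begin{proposition}\label{prop:arithmetic}
Let $h$ be an integer polynomial in the coordinates of some inner points. The relation $h>0$ between the frame and these points is definable in both settings, and $h=0$ is definable in the exact setting. The systems can be computed from $h$.
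\end{proposition}
\begin{proof}
Fix distinct $i,j\ge1$ and view inner points in the plane $(x,y)=(x_i,x_j)$. Complete a triple of points by the $V^l$ with $l\notin\{0,i,j\}$, and compare its determinant with $\det(V^0,\dots,V^{n-1})$. Proposition \ref{prop:orientation} then gives the planar orientation of the triple. Using $V^j$, $V^i$ or $V^0$ as one of the three points, we can define
\[
x(A)\prec x(B),\qquad y(A)\prec y(B),\qquad y(A)x(B)\prec x(A)y(B),
\]
as well as their strict versions. Taking $A=E$ or $B=E$ in the last relation compares two coordinates of one point. With one auxiliary point, any two coordinates of any two points can thus be compared. Orientations also define membership in a non-degenerate triangle, which we take closed in the exact setting and open in the strict one.

Let $a,b,c,d$ be coordinates. Then $ab\prec cd$ holds exactly when there are inner $A,B$ with
\[
a\prec y(A),\quad b\prec x(B),\quad y(A)x(B)\prec x(A)y(B),\quad x(A)\prec c,\quad y(B)\prec d .
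\]
Next, $c\prec(a+b)/2$ holds exactly when there are inner $A,B,B',Z$, with $Z$ in the triangle $ABB'$, such that, componentwise,
\[
A\prec(a,b),\qquad B,B'\prec(b,a),\qquad (c,c)\prec Z .
\]
Sufficiency follows by evaluating $x+y$ at $Z$. For necessity in the exact setting with $a\ne b$, take $A=(a,b)$, $B=(b,a)$, $B'=B/2$ and $Z=(A+B)/2$. If $a=b$, take $Z=A=(a,a)$, $B=(a/2,a)$ and $B'=(a,a/2)$. In the strict setting, first decrease $a,b$ slightly and then move $Z$ slightly into the triangle. Reversing the inequalities, and doubling instead of halving, defines $(a+b)/2\prec c$.

Now $0\prec h$ is equivalent to $0\prec(w-1)h$ for some new coordinate $w>1$. The coefficients of $(w-1)h$ sum to zero. It therefore equals $f-g$, where $f$ and $g$ are sums of the same number of monic monomials, with repetitions allowed. By adding ones, make this number a power $2^r$. Then $f/2^r$ and $g/2^r$ are computed from the coordinates and $1$ by products and means of two terms. Both operations are continuous and increasing.

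For each operation in $g/2^r$, introduce a coordinate that bounds its result from above in the sense of $\prec$, and use that coordinate in the subsequent operations. Do the same from below for $f/2^r$. Require that the final bound for $g/2^r$ is $\prec$ the final bound for $f/2^r$. By monotonicity these conditions imply $g\prec f$. Conversely, if $g\prec f$, they are met by the true values in the exact setting and by nearby values in the strict one.

Finally, in the exact setting, $h=0$ means $0\le h$ and $0\le-h$. The condition $h>0$ means $0\le h-u$ for some new coordinate $u$.
\end{proof}

\section{Rigidity of the entropic divergence}

The previous section gives arithmetic on coordinates with respect to an unknown frame. The logarithm, however, acts on the true probabilities, which differ from the coordinates by an unknown projective map. We now show that finitely many ties determine this map.

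Let $\Omega=\{P\in\Delta:P_i>1/(2n)\text{ for all }i\}$.

\begin{proposition}\label{prop:cocycle}
Let $G:\Omega\to\mathbb R^n$ be continuous, with $\langle P,G(Q)-G(R)\rangle=0$ for every rational tie $(P,Q,R)\in\Omega^3$. Then $G(Q)=\lambda\log Q+b$ for some $\lambda\in\mathbb R$ and $b\in\mathbb R^n$.
\end{proposition}
\begin{proof}
By density, the identity holds for all ties in $\Omega^3$. For distinct $Q,R\in\Omega$, the hyperplane orthogonal to $\log Q-\log R$ separates $Q$ from $R$. It therefore meets $\Omega$, and it is spanned by its points in $\Omega$. Hence
\[
G(Q)-G(R)=\lambda(Q,R)(\log Q-\log R)
\]
for a scalar $\lambda(Q,R)$. By strict convexity, no three points of the surface $\sum_ie^{z_i}=1$ are collinear. Summing the identity around a triangle thus shows that $\lambda$ has the same value on its three sides. So $\lambda$ is constant.
\end{proof}

\begin{definition}[Admissible matrix]
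An invertible real $n\times n$ matrix $L$ is admissible if its rows $\ell_1,\dots,\ell_n$, seen as linear forms, are positive on $\Omega$. Put $\ell=\sum_i\ell_i$ and $T_L(P)=LP/\ell(P)$. The matrix \emph{$\varepsilon$-respects} a tie $\tau$ if $T_L$ maps some triple of $\Omega^3$ at distance at most $\varepsilon$ from $\tau$ to a triple with $D=0$.
\end{definition}

This property is unchanged by permuting the rows of $L$ or multiplying $L$ by a positive number.

\begin{proposition}\label{prop:rigidity}
There are rational ties $\tau_1,\dots,\tau_m\in\Omega^3$ and a positive integer $\kappa$ with the following property. If $0\le\varepsilon\le1/\kappa$ and an admissible $L$ $\varepsilon$-respects all these ties, then some permutation $\pi$ of the cells satisfies
\[
|\pi T_L(P)-P|\le\kappa\varepsilon\qquad\text{for all }P\in\Delta .
\]
\end{proposition}
\begin{proof}
Define $G_L(Q)=L^{t}\log T_L(Q)$ on the open cone over $\Omega$. It is homogeneous of degree zero and non-constant. For $\tau=(P,Q,R)$, put
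\[
f_\tau(L)=\langle P,G_L(Q)-G_L(R)\rangle=\ell(P)\,D(T_LP;T_LQ,T_LR).
\]
Writing forms as column vectors, the Jacobian matrix of $G_L$ is
\[
H_L(Q)=\sum_i\frac{\ell_i\ell_i^{t}}{\ell_i(Q)}-\frac{\ell\ell^{t}}{\ell(Q)} .
\]
Enumerate all rational ties in $\Omega^3$ as $\tau_1,\tau_2,\dots$.

\emph{Global step.} Suppose that, for each $m$, the admissible matrix $L_m$ $(1/m)$-respects $\tau_1,\dots,\tau_m$. We show that, after positive rescaling, a subsequence converges to a permutation matrix.

Let $\Pi_m$ be the product of the $n+1$ forms $\ell_1,\dots,\ell_n,\ell$ of $L_m$, each scaled to norm $1$. Then $\Pi_mH_{L_m}$ is a non-zero matrix of forms of degree $n$. Write it as $c_mN_m$, where $c_m>0$ and the coefficient vector of $N_m$ has norm $1$. Along a subsequence, the scaled forms converge and $N_m\to N\ne0$. The limit forms are non-zero and non-negative on the open cone, hence positive on it. Let $\Pi$ be their product.

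It follows that $H_{L_m}/c_m\to N/\Pi$ locally uniformly. For a fixed $Q^0\in\Omega$, the maps $(G_{L_m}-G_{L_m}(Q^0))/c_m$ thus converge locally uniformly to a map $G$ with Jacobian $N/\Pi$. This map satisfies the hypothesis of Proposition \ref{prop:cocycle}. By homogeneity, $N/\Pi=\lambda H_I$ on the cone, and $\lambda\ne0$.

Put $S=\sum_jQ_j$. The $i$-th diagonal entry of $H_I$ is $(S-Q_i)/(Q_iS)$, so $Q_i$ and $S$ divide $\Pi$. The $n+1$ limit forms are therefore positive multiples of $Q_1,\dots,Q_n,S$, in some order.

Rescale $L_m$ so that $\ell$ has norm $1$. Its rows stay bounded, because $0<\ell_i(Q^0)\le\ell(Q^0)$ and the scaled forms have positive limits at $Q^0$. Pass to a convergent subsequence. The rows of the limit are non-negative multiples of $n$ of the forms $Q_1,\dots,Q_n,S$, and their sum is a positive multiple of the remaining form. Up to scale, the only relation among these forms is $\sum_jQ_j=S$. So the limit is a positive multiple of a permutation matrix.

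Consequently, for every neighbourhood $\mathcal U$ of $I$ and all sufficiently large $m$, the following holds. Any admissible matrix that $(1/m)$-respects $\tau_1,\dots,\tau_m$ lies in $\mathcal U$ after a permutation of its rows and a positive rescaling to trace $n$.

\emph{Local step.} The derivative of $f_\tau$ at $I$ in a direction $W$ is $\langle P,\dot G(Q)-\dot G(R)\rangle$, where
\[
\dot G(Q)_i=(W^{t}\log Q)_i+\frac{(WQ)_i}{Q_i}-\sum_j(WQ)_j\qquad(Q\in\Omega).
\]
Suppose that this derivative vanishes for all of $\tau_1,\tau_2,\dots$. By Proposition \ref{prop:cocycle}, for some $\lambda$ the function $(W^{t}-\lambda I)\log Q$ is rational on $\Omega$, and hence on $\Delta$ by analyticity. Let $Q$ tend along a segment to an interior point of the facet $Q_j=0$. Only $\log Q_j$ diverges, and a rational function of one variable cannot diverge logarithmically. So every column of $W^{t}-\lambda I$ is zero. If $W$ has trace zero, then $W=0$.

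Therefore finitely many $f_{\tau_j}$ form a map whose differential at $I$ is injective on the matrices of trace zero. They all vanish at $I$. So $|L-I|\le C_1\max_j|f_{\tau_j}(L)|$ for all $L$ of trace $n$ in a small neighbourhood $\mathcal U$ of $I$. If such an $L$ $\varepsilon$-respects these ties and $\varepsilon$ is small, then $|f_{\tau_j}(L)|\le C_2\varepsilon$, because $f_\tau(L)$ is smooth in $(\tau,L)$. Also, $|T_L(P)-P|\le C_3|L-I|$ on $\Delta$ when $\mathcal U$ is small. The global step, applied to $\mathcal U$, completes the proof.
\end{proof}

Fix these ties and $\kappa$, enlarging $\kappa$ so that the $1/\kappa$-neighbourhood of each $\tau_j$ in $\Delta^3$ lies in $\Omega^3$. The proof does not exhibit them. They are finite data depending only on $n$, so they can be built into an algorithm.

\begin{proposition}\label{prop:transfer}
In either setting, let $\mathcal S$ be the solution set of a system that may also contain conditions $h>0$, and in the exact setting $h=0$, for integer polynomials $h$ in the probabilities. Then $\bigcup_\pi\pi\mathcal S$ is definable, where $\pi$ permutes the cells of all variables simultaneously. The defining system is computable. If the polynomials come from a fixed finite list, up to renaming variables, its number of variables is linear in the original number of variables and conditions.
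\end{proposition}
\begin{proof}
Introduce a frame and a coordinate $\theta<1/(2n)$, and require all original variables to be inner. Define the \emph{reading} of an inner point $A$ with coordinates $x_i$ as
\[
\hat A=\theta\mathbf 1+(1-n\theta)\,\frac{(1,x_1,\dots,x_{n-1})}{1+x_1+\dots+x_{n-1}} .
\]
Then $A=T_L(\hat A)$ for the admissible matrix
\[
L=\big(c_0V^0\,|\cdots|\,c_{n-1}V^{n-1}\big)\,(I-\theta\mathbf 1\mathbf 1^{t}).
\]
After clearing positive denominators, polynomial conditions on readings are definable by Proposition \ref{prop:arithmetic}. Call the frame \emph{standard} if $E$ is uniform and $V^i=\theta\mathbf 1+(1-n\theta)e_{i+1}$. In that case every point with all entries above $\theta$ is inner and equals its reading.

In the exact setting, add for each $j$ a triple of inner points with reading $\tau_j$ and $D=0$. Proposition \ref{prop:rigidity}, with $\varepsilon=0$, gives one $\pi$ such that $\hat A=\pi A$ for all inner $A$. Impose the polynomial conditions on the readings, and keep the conditions on $D$, which is invariant under $\pi$. In every solution, $\pi$ then maps the tuple of original variables into $\mathcal S$. Conversely, every tuple of $\mathcal S$ extends to a solution by using the standard frame with a small rational $\theta$.

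In the strict setting, add a coordinate $\varepsilon<1/\kappa$. For each $j$, add two triples of inner points whose readings are at distance less than $\varepsilon$ from $\tau_j$, one with $D>0$ and one with $D<0$. By the intermediate value theorem on the segment between these readings, $L$ $\varepsilon$-respects $\tau_j$. Hence $|\pi A-\hat A|\le\kappa\varepsilon$ for one $\pi$ and all inner $A$. Replace each condition $h>0$ by the condition that $h$ exceeds $C_h\kappa\varepsilon$ on the readings, where $C_h$ is an integer Lipschitz constant of $h$ on the unit cube. Again, $\pi$ maps every solution into $\mathcal S$. For the converse, take the standard frame with $\theta$ and $\varepsilon$ small. The two triples for $\tau_j=(P,Q,R)$ are obtained by moving $P$ slightly towards $Q$ or towards $R$.

In both settings the relation defined is invariant under permutations of the cells, so it equals $\bigcup_\pi\pi\mathcal S$. Each original variable, and each condition from a fixed list, needs a bounded number of new variables.
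\end{proof}

\begin{remark}
From now on, systems may contain polynomial conditions. They may also contain positive scalar variables in $K$, each represented as the ratio $A_1/A_2$ for a new distribution $A$. In a solution with quantum $1/M$, every such scalar is less than $M$, whichever permutation occurs.
\end{remark}

\section{Lower bound in the presence of ties}

We use the theorem of Davis, Putnam, Robinson and Matiyasevich (DPRM) \cite{mat}. It states that every recursively enumerable set of tuples of positive integers has the form $\{a:h(a,z)=0\text{ for some tuple $z$ of positive integers}\}$, where $h$ is an integer polynomial.

\begin{theorem}\label{thm:main}
Fix $n\ge3$.
\begin{enumerate}
\item[(i)] A set of $p$-tuples of quantum distributions is definable in the exact setting if and only if it is recursively enumerable and invariant under simultaneous permutations of the cells.
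\item[(ii)] No algorithm decides whether an array of signs is an achievable ranking.
\item[(iii)] For every computable $\varphi:\mathbb N\to\mathbb N$, one has $\mu_n(k)>\varphi(k)$ for all sufficiently large $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
A positive rational $y$ is an integer exactly when there are quantum distributions $P,Q,R$ with
\begin{equation}
P_1=yP_2,\qquad Q_1=2R_1,\qquad Q_i=R_i\ \ (i\ge3),\qquad D(P;Q,R)=0 .
\end{equation}
Indeed, these conditions give $R_2/Q_2=2^y$, and it is classical, by unique factorization, that $2^y$ is irrational for a non-integer rational $y$. Conversely, for an integer $y$ put $t=2^y$. Take $R$ proportional to $(t-1,t,1,\dots,1)$ and $Q$ proportional to $(2t-2,1,1,\dots,1)$. These two vectors have the same sum, so the conditions hold for any $P$ with $P_1=yP_2$. Thus the systems of Proposition \ref{prop:transfer} can contain positive integer variables and, by DPRM, any recursively enumerable condition on them.

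(i) Let $\mathcal S$ be recursively enumerable and invariant. Introduce positive integers $N$ and $u_{a,i}$ with $NA^a_i=u_{a,i}$. Membership of $(u_{a,i}/N)$ in $\mathcal S$ is a recursively enumerable condition on these integers, so Proposition \ref{prop:transfer} defines $\mathcal S$. The converse holds because the sign of $D$ is invariant and is computable at rational points.

(ii) Take a recursively enumerable, undecidable set of positive integers. For each $a$, one can compute a system that is solvable exactly when $a$ belongs to this set. A system is solvable exactly when one of the finitely many arrays of signs satisfying it is achievable. An algorithm for achievability would therefore decide the set.

(iii) We may assume that $\varphi$ is positive and non-decreasing. Apply DPRM once to the set $\{(a,b):b=\varphi(a^2)\}$. Specify a given $a$ by the conditions $u_1=1$ and $u_{j+1}=u_j+1$ for $j<a$. Proposition \ref{prop:transfer} gives a solvable system with at most $Ca$ variables, where the integer $C$ does not depend on $a$. In every solution the scalar $b$ equals $\varphi(a^2)$. So the ranking of any solution has cost greater than $\varphi(a^2)$. For large $k$ and $a=\lfloor k/C\rfloor$, it follows that $\mu_n(k)>\varphi(a^2)\ge\varphi(k)$.
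\end{proof}

\section{Rankings without ties}

Let $\mathbb R_{\exp}$ be the ordered real field with the exponential function. Tarski asked whether its first-order theory is decidable. An \emph{exponential polynomial} is an element of $\mathbb Z[x_1,\dots,x_d,e^{x_1},\dots,e^{x_d}]$. A real zero of a system $f=(f_1,\dots,f_d)$ of them is \emph{non-singular} if the Jacobian matrix $f'$ is invertible there.

Two known results are needed. Khovanskii \cite{khov} proved that there are finitely many non-singular zeros. Macintyre and Wilkie \cite{mw} proved that the theory of $\mathbb R_{\exp}$ is decidable if Schanuel's conjecture holds. They also proved that it is decidable if there is an algorithm for the following task:
\begin{quote}
$(*)$ Given $f$ and an exponential polynomial $g$, find a positive integer $\eta$ such that every non-singular zero $\alpha$ of $f$ has $g(\alpha)=0$ or $|g(\alpha)|>1/\eta$.
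\end{quote}

\begin{proposition}\label{prop:exp}
For scalars $x>0$ and $t>1$, the relations $t<e^x$ and $t>e^x$ can be expressed by strict systems with polynomial conditions and auxiliary variables.
\end{proposition}
\begin{proof}
For $s>1$ and $y>0$, the inequality $t<s^y$ holds exactly when there are $P,Q,R$ with
\[
P_1<yP_2,\quad Q_1<sR_1,\quad tQ_2<R_2,\quad Q_i<R_i\ \ (i\ge3),\quad D(P;Q,R)>0 .
\]
These conditions imply $0<D(P;Q,R)<P_2(y\log s-\log t)$. Conversely, choose $1<s'<s$, $t'>t$ and $0<y'<y$ with $t'<(s')^{y'}$. Take $P_1=y'P_2$, and normalize
\[
R\propto(t'-1,\ t'(s'-1),\ 1,\dots,1),\qquad Q\propto(s'(t'-1),\ s'-1,\ 1,\dots,1),
\]
which have the same sum. Then move a little mass of $Q$ from each cell $i\ge3$ to the first cell. Reversing the inequalities and the perturbations expresses $t>s^y$.

Finally, $(s-1)/s<\log s<s-1$, and the ratio of the two bounds tends to $1$ as $s\to1$. So $t<e^x$ means that $t<s^y$ and $(s-1)y<x$ for some $s>1$ and $y>0$. Likewise, $t>e^x$ means that $t>s^y$ and $(s-1)y>sx$ for some such $s,y$.
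\end{proof}

\begin{theorem}\label{thm:strict}
Fix $n\ge3$. There is $c>0$ such that $\mu_n^*(k)\ge\tow(\lfloor ck\rfloor)$ for large $k$. Moreover, $\mu^*_n$ has a computable upper bound if and only if the theory of $\mathbb R_{\exp}$ is decidable.
\end{theorem}
\begin{proof}
By Propositions \ref{prop:exp} and \ref{prop:transfer}, the conditions $x_0>1$ and $x_{j+1}>e^{x_j}$ for $j<J$ give a solvable strict system with $O(J)$ variables. The ranking of a rational tie-free solution has cost greater than $\tow(J)$. This proves the lower bound.

If the theory is decidable, one can list the tie-free arrays that are rankings of real tuples. Each is achievable, by openness, and its cost is found by trying $M=n,n+1,\dots$. Thus $\mu_n^*$ is computable.

Conversely, suppose that $\mu_n^*$ has a computable bound. Solvability of strict systems is then decidable by a finite search. The same follows for any and/or combination of strict inequalities between exponential polynomials. To see this, write each real variable as a difference of two positive ones, and multiply by exponentials to clear negative powers. Each inequality becomes $p(u,e^u)>q(u,e^u)$, where $u$ is a tuple of positive variables and $p,q$ have non-negative coefficients. This is equivalent to $p(u,t)>q(u,t')$ for some tuples with $1<t_i<e^{u_i}<t'_i$. Propositions \ref{prop:exp} and \ref{prop:transfer} then apply.

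It remains to solve $(*)$. We first bound the non-singular zeros of any square system $f$, using the usual contraction test for Newton's method. Let $\|\cdot\|$ be the operator norm induced by $|\cdot|$. Compute an integer $\gamma$ such that, for every $b\ge1$, the matrix $f'$ is $\gamma e^{\gamma b}$-Lipschitz on $|z|\le b$. Call the closed box with centre $x$ and radius $0<\rho<1$ \emph{certified} if there are a matrix $B$ and numbers $a,b$ with
\[
\|B\|<a,\quad |x|+1<b,\quad |Bf(x)|<\rho/2,\quad
\|I-Bf'(x)\|+\rho a\gamma e^{\gamma b}<1/2 .
\]
Both norms are maxima of finitely many linear forms, so these are finitely many strict inequalities between exponential polynomials. They make $z\mapsto z-Bf(z)$ a contraction of the box into itself, and they make $Bf'(z)$ invertible on the box. Hence a certified box contains a non-singular zero. Conversely, every non-singular zero $x$ is the centre of arbitrarily small certified boxes, with $B=f'(x)^{-1}$.

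We can thus decide, for each $r$, whether there are $r$ disjoint certified boxes. By Khovanskii's theorem, trying $r=1,2,\dots$ determines the number $r_0$ of non-singular zeros. Next, try $\eta=1,2,\dots$ until there are $r_0$ disjoint certified boxes with all $b<\eta$. All non-singular zeros then have norm less than $\eta$.

Apply this procedure to the square system $(f,\,wg-1)$, with a new variable $w$. Its non-singular zeros are the points $(\alpha,1/g(\alpha))$, where $\alpha$ is a non-singular zero of $f$ and $g(\alpha)\ne0$. The resulting $\eta$ solves $(*)$.
\end{proof}

In particular, ties cannot be removed from parts (ii) and (iii) of Theorem \ref{thm:main} unless Schanuel's conjecture is false.

\section{Differences from other measures}

Rankings and their costs can be defined in the same way for other measures. Two of those compared in \cite{bonnici} are the generalized Jaccard distance and the Hellinger distance, given by
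\[
\widetilde J(P,Q)=1-\frac{\sum_i\min(P_i,Q_i)}{\sum_i\max(P_i,Q_i)},\qquad
HE^2(P,Q)=1-\sum_i\sqrt{P_iQ_i}.
\]
Standard estimates show that their costs are much smaller.

\begin{proposition}
For fixed $n$, every $\widetilde J$-ranking of $k$ distributions has cost at most $2^{O(k)}$. Every tie-free $HE$-ranking has cost at most $2^{2^{O(k)}}$.
\end{proposition}
\begin{proof}
The distance $\widetilde J$ is an increasing function of $\sum_i|P_i-Q_i|$. Fix the signs of all differences $A^a_i-A^b_i$ in a tuple with the given ranking. These signs, the ranking, positivity and equality of the $k$ totals are homogeneous linear conditions on $kn$ unnormalized entries. Each has $O(1)$ non-zero coefficients, which are bounded integers. Replace every ``$>0$'' by ``$\ge1$'' and take a vertex of the resulting polyhedron. Cramer's rule and Hadamard's inequality give a multiple of it with integer entries at most $2^{O(k)}$.

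For $HE$, parametrize each unit vector $(\sqrt{A^a_i})_i$ by stereographic projection. Positivity and a tie-free ranking become strict polynomial inequalities in $O(k)$ variables, with bounded degrees and coefficients. A solvable system of strict inequalities of degree at most $d$ in $v$ variables, with integer coefficients of bit size $\beta$, has a rational solution of bit size $\beta d^{O(v)}$ \cite{bpr}. Taking a common denominator gives the bound.
\end{proof}

\section{Conclusion}

Bonnici's normalization requires a common quantum, and one always exists for finitely many rational distributions. This study shows that, from three cells on, the quantum needed to reproduce a ranking cannot be bounded by any computable function of the number of distributions. His upper bound satisfies
\[
KL(P\|U)=\log M+\sum_iP_i\log P_i-\big(\min_iP_i\big)\log(M-n+1)\ \ge\ \Big(1-\frac1n\Big)\log M-\log n ,
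\]
so the normalizing constant has no computable bound either. Excluding ties still leaves a tower of linear height, and for $n\ge3$ any computable upper bound would settle Tarski's problem.

Two questions are left open. For two cells only the tower lower bound is proved, and the computability of $\mu_2$ and $\mu_2^*$ is not decided. The Jensen--Shannon divergence is not covered, because its indifference sets are not hyperplanes in general.

\end{document}
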